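\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{From Multiwinner Rules to Apportionment Methods,\\ One Seat at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brill, Laslier, and Skowron showed that a Thiele rule with positive non-increasing weights acts on party-list elections as the divisor method whose divisors are the reciprocals of the weights. In particular, Proportional Approval Voting acts as the D'Hondt method. We prove this theorem, including all tied outcomes, by an induction in which one chain of inequalities gives both inclusions. The same argument shows that Monroe's rule induces the largest remainder method when the number of seats divides the number of voters, and that Phragm\'en's variance-minimizing rule induces the Sainte-Lagu\"e method. We also shorten the proof that lower quota singles out Proportional Approval Voting among Thiele rules.
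\end{abstract}

\section{Introduction}

A parliament can be elected by letting citizens choose a party or by letting them approve individual candidates. In the first case an \emph{apportionment method} divides the seats among the parties. In the second a \emph{multiwinner rule} selects a committee. When every voter approves exactly the candidates of her own party, the two kinds of ballot carry the same information, and the multiwinner rule becomes an apportionment method.

\citet{BLS18} determined which methods arise in this way from a number of prominent rules. Their central result (their Theorem~1) says that the Thiele rule with weights $w_1\ge w_2\ge\dots>0$ induces the divisor method with divisors $1/w_1,1/w_2,\ldots$ The case of Proportional Approval Voting and the D'Hondt method has its roots in the work of \citet{Thi95}. The general correspondence is also noted by \citet[Remark~11.4]{Jan16}, and it continues to guide the design of new rules \citep{BLM26}.

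The theorem identifies the solutions of an optimization problem with the outcomes of a seat-by-seat procedure. Both sides allow ties, so there are two inclusions to prove. \citeauthor{BLS18} pass through the sequential version of the Thiele rule, and state the decisive step as a consequence of decreasing marginal satisfaction without further argument. There are two standard ways to supply this step, and both introduce a third description of the outcomes.

The first describes an outcome with $h$ seats as a choice of $h$ largest entries in the table of quotients $v_iw_s$, where $v_i$ is the vote count of the $i$-th party. One bounds the total satisfaction by the sum of these entries and checks that every run of the procedure attains the bound. For the converse, one sorts the entries of an optimal outcome, keeping equal entries of a party in their proper order, and checks that the result is a run. The second way describes outcomes by the min--max inequality, which says that no quotient left without a seat exceeds one that received a seat \citep{BY82}. This condition then has to be related both to the procedure and to global optimality. \citet{LS21} work with a condition of this kind, and \citet{GP08} study apportionment as separable optimization by means of duality.

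The proof given here needs no third description. We compare two parliaments whose sizes differ by one. Some party has more seats in the larger parliament than in the smaller, and we move one of its seats \emph{from the larger parliament to the smaller}. One inequality shows that two optimal parliaments remain optimal after this move. One of the resulting parliaments gives the first inclusion, and the other gives the second. The standard arguments are not long, but this one dispenses with sorting, with an optimality criterion, and with any separate treatment of ties.

The ingredients are classical. The optimality of seat-by-seat allocation under diminishing returns goes back to \citet{Gro56} and \citet{Fox66}. The move between parliaments is the separable case of an exchange property from discrete convex analysis (\citealp{MS18}; see property (P1) in \citealp{Mur21}), and the connection between such properties and greedy algorithms that are optimal at every size is due to \citet{DT95}. None of these results is assumed below. Our contribution is to use this move to obtain short, complete proofs of the known correspondences.

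Section~\ref{sec:setting} collects the definitions. Section~\ref{sec:thiele} contains the entire proof of the main theorem. The rest of Section~\ref{sec:results} treats lower quota, Monroe's rule, and Phragm\'en's variance-minimizing rule, and Section~\ref{sec:conclusion} concludes.

\section{Apportionment Methods and Multiwinner Rules}
\label{sec:setting}

We use the model of \citet{BLS18}.

\subsection{Apportionment Methods}

An instance $(v,h)$ consists of positive integer vote counts $v=(v_1,\dots,v_p)$ for parties $P_1,\dots,P_p$ and a number $h\ge1$ of seats. Write $v_+=\sum_i v_i$, and call $q_i=v_ih/v_+$ the \emph{quota} of $P_i$. A \emph{distribution of size $t$} is a vector $x=(x_1,\dots,x_p)$ of nonnegative integers with sum $t$. The $i$-th unit vector is denoted by $e_i$. An \emph{apportionment method} assigns to each instance a nonempty set of distributions of size $h$. Two methods coincide if these sets are always equal. A method \emph{respects lower quota} if each of its outcomes $x$ has $x_i\ge\lfloor q_i\rfloor$ for all~$i$.

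\begin{definition}[Divisor methods]
Let $0<d(0)\le d(1)\le\cdots$. The \emph{divisor method based on $d$} starts from $x=0$ and repeats the following step $h$ times: choose $i$ maximizing $v_i/d(x_i)$ and replace $x$ by $x+e_i$. It returns every distribution obtainable in this way. The \emph{D'Hondt method} has $d(s)=s+1$, and the \emph{Sainte-Lagu\"e method} has $d(s)=2s+1$.
\end{definition}

\begin{definition}[Largest remainder method]
The \emph{largest remainder method} first gives $\lfloor q_i\rfloor$ seats to each party $P_i$. The seats left over go to distinct parties in non-increasing order of the remainders $r_i=q_i-\lfloor q_i\rfloor$, with ties broken in all possible ways.
\end{definition}

\subsection{Approval-Based Multiwinner Rules}

In a multiwinner election, each of $n$ voters approves a set of candidates. A \emph{multiwinner rule} returns a nonempty set of committees of a prescribed size $k$.

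\begin{definition}[Thiele rules]
Let $w=(w_1,w_2,\dots)$ be a sequence of real numbers. A voter who approves $s$ committee members has satisfaction $w_1+\dots+w_s$. The rule \emph{$w$-Thiele} returns the committees of maximum total satisfaction. \emph{Sequential $w$-Thiele} returns the committees that can be built from the empty set by adding, $k$ times, a candidate who increases total satisfaction the most. \emph{Proportional Approval Voting (PAV)} is $w$-Thiele with $w_s=1/s$.
\end{definition}

\begin{definition}[Monroe's rule]
Suppose that $k$ divides $n$. Assign the voters to the members of a committee, exactly $n/k$ to each, so that as many voters as possible approve their assigned member. The rule of \citet{Mon95} returns the committees for which this number is largest.
\end{definition}

\begin{definition}[Phragm\'en's variance-minimizing rule]
Each committee member carries one unit of load, which is divided in nonnegative shares among the voters who approve that member. The rule \emph{var-Phragm\'en} minimizes the sum of the squares of the voters' total loads, over all committees and all divisions, and returns the committees attaining the minimum.
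\end{definition}

\section{Apportionment Methods Induced by Multiwinner Rules}
\label{sec:results}

An instance $(v,h)$ defines an election with $k=h$ in which each party $P_i$ has $h$ candidates of its own and $v_i$ voters who approve exactly these candidates. Counting the members of each party turns a committee into a distribution of size $h$, and every distribution of size $h$ arises in this way. The method \emph{induced} by a multiwinner rule returns the distributions of its winning committees.

\subsection{Thiele Rules as Extensions of Divisor Methods}
\label{sec:thiele}

Suppose that the $s$-th seat of party $P_i$ yields a real-valued \emph{gain} $g_i(s)$, and let
\[
u(x)=\sum_{i=1}^p\sum_{s=1}^{x_i}g_i(s).
\]
A distribution is \emph{optimal} if it maximizes $u$ among the distributions of its size. The \emph{extensions} of $y$ are the distributions $y+e_i$, and the \emph{best} extensions are those among them that maximize $u$, that is, those with the largest $g_i(y_i+1)$. A distribution is \emph{greedy} if it can be reached from $0$ by a sequence of best extensions. Optimal distributions and greedy distributions exist in every size.

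\begin{proposition}\label{prop:greedy}
If $g_i(1)\ge g_i(2)\ge\cdots$ for every $i$, then a distribution is optimal if and only if it is greedy.
\end{proposition}

\begin{proof}
We use induction on the size $t$; for $t=0$ there is only one distribution. Let $x$ be any optimal distribution of size $t\ge1$, and let $y$ be any greedy distribution of size $t-1$. By induction, $y$ is optimal. Since $x$ has more seats than $y$, some $i$ has $x_i\ge y_i+1$. Then $u(x-e_i)\le u(y)$ and $g_i(x_i)\le g_i(y_i+1)$, so
\begin{equation}\label{eq:chain}
u(x)=u(x-e_i)+g_i(x_i)\;\le\;u(y)+g_i(y_i+1)=u(y+e_i)\;\le\;u(x).
\end{equation}
All these inequalities are therefore equalities, and both $y+e_i$ and $x-e_i$ are optimal.

Since $y+e_i$ is optimal, so is every best extension of $y$. As $y$ was arbitrary, every greedy distribution of size $t$ is optimal. Since $x-e_i$ is optimal, it is greedy by induction. Its extension $x$ is optimal, hence a best extension, and so $x$ is greedy.
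\end{proof}

The main theorem follows by substituting the gains of a Thiele rule.

\begin{theorem}[{\citealp[Theorem~1]{BLS18}}]\label{thm:main}
If $w_s\ge w_{s+1}>0$ for all $s\ge1$, then $w$-Thiele induces the divisor method based on $d(s)=1/w_{s+1}$.
\end{theorem}

\begin{proof}
Take $g_i(s)=v_iw_s$, which is non-increasing in $s$. Then $u$ is the total satisfaction, so $w$-Thiele yields the optimal distributions of size $h$. Moreover $g_i(x_i+1)=v_i/d(x_i)$, so the divisor method yields the greedy distributions of size $h$. These sets are equal by Proposition~\ref{prop:greedy}.
\end{proof}

The next example shows the induction step in the presence of ties, where $x$ need not be an extension of $y$.

\begin{example}
Consider PAV with $v=(6,3,3)$. The distributions $x=(1,1,1)$ and $y=(2,0,0)$ are optimal, with values $12$ and $9$. Moving a seat of $P_2$ from $x$ to $y$ gives $x-e_2=(1,0,1)$ and $y+e_2=(2,1,0)$, with values $9$ and $12$. The first is a position from which the D'Hondt method can reach $x$. The second shows that a run which has reached $y$ remains optimal after its next step.
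\end{example}

With $g_i(s)=v_iw_s$, the steps of sequential $w$-Thiele are exactly the best extensions, because no party runs out of candidates before the committee is full. Proposition~\ref{prop:greedy} does not restrict the signs of the gains. We thus also recover Proposition~1 of \citet{BLS18}, without its assumption of nonnegative weights.

\begin{corollary}
For every non-increasing real sequence $w$, the rules $w$-Thiele and sequential $w$-Thiele induce the same apportionment method.
\end{corollary}

\subsection{Proportional Approval Voting and Lower Quota}

Setting $w_s=1/s$ in Theorem~\ref{thm:main} gives its best-known case.

\begin{corollary}\label{cor:pav}
PAV induces the D'Hondt method.
\end{corollary}

\citeauthor{BLS18} further characterize PAV by lower quota. They bound the weights from above and from below using two families of instances. We merge these into one family, so that the second bound follows from the first by symmetry.\footnote{Their families are the cases $(a,b)=(1,j)$ and $(a,b)=(j,1)$ below. Their computation treats $P_1$ as holding exactly its lower quota. Proving first that the weights decrease covers the possibility that it holds more seats. The argument that the D'Hondt method respects lower quota is classical \citep[see][]{BY82}.}

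\begin{theorem}[{\citealp[Theorem~2]{BLS18}}]
Let $w$ be any real sequence. The method induced by $w$-Thiele respects lower quota if and only if $w_s=c/s$ for all $s$ and some constant $c>0$, in which case the rule is PAV.
\end{theorem}

\begin{proof}
Scaling the weights by $c>0$ does not change the rule. For the ``if'' direction it therefore suffices, by Corollary~\ref{cor:pav}, to consider a D'Hondt outcome $x$. Suppose that $x_i+1\le q_i$ for some $i$. The quotient of $P_i$ is then at least $v_i/q_i=v_+/h$ throughout the run, so every seat is awarded at a quotient of at least $v_+/h$. Hence $x_j\le q_j$ for all $j$, with strict inequality for $j=i$. This contradicts $\sum_j x_j=h=\sum_j q_j$.

Now assume that lower quota is respected. For $v=(1,1)$ and $h=2s$, the distribution $(s,s)$ must be the unique optimum. Comparing it with $(s+1,s-1)$ gives $w_s>w_{s+1}$ for all $s\ge1$.

Fix integers $a,b\ge1$ and $Z\ge2$. Give $aZ$ votes to $P_1$ and $bZ-1$ votes to each of $Z$ further parties, and let $h=a+bZ-1$. Then $v_+=Zh$ and $q_1=a$, so an optimal distribution $x$ of size $h$ has $x_1\ge a$. The other $Z$ parties share fewer than $bZ$ seats, so one of them, say $P_j$, has $x_j+1\le b$. Passing a seat from $P_1$ to $P_j$ cannot increase total satisfaction, and thus
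\[
(bZ-1)\,w_b\le(bZ-1)\,w_{x_j+1}\le aZ\,w_{x_1}\le aZ\,w_a .
\]
Dividing by $Z$ and letting $Z\to\infty$ gives $bw_b\le aw_a$. As $a$ and $b$ are arbitrary, $sw_s$ equals a constant $c$. Finally, $w_1>w_2$ gives $c>0$.
\end{proof}

\subsection{Monroe's Rule and the Largest Remainder Method}

For Monroe's rule, \citeauthor{BLS18} use three separate seat-transfer arguments: one for lower quota, one for upper quota, and one for the order of the remainders. Proposition~\ref{prop:greedy} replaces all three.\footnote{For distributions of size $h$, the objective $\sum_i\min(q_i,x_i)$ that appears in the proof equals $h-\frac12\sum_i|x_i-q_i|$. The second half of the proof therefore also recovers the classical fact that the largest remainder method minimizes the total deviation from the quotas \citep[see][]{BY82}.}

\begin{theorem}[{\citealp[Theorem~4]{BLS18}}]
On instances where $h$ divides $v_+$, Monroe's rule induces the largest remainder method.
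\end{theorem}

\begin{proof}
In a committee with distribution $x$, the members from $P_i$ have room for $x_iv_+/h$ voters. Hence at most $\min(v_i,x_iv_+/h)$ voters of $P_i$ are assigned to a member they approve. These bounds can be attained simultaneously: assign as many voters as possible within their own party, and fill the remaining places arbitrarily. After dividing by $v_+/h$, we see that Monroe's rule maximizes $\sum_i\min(q_i,x_i)$.

Keep the quotas of the given instance fixed. This objective is the function $u$ for the non-increasing gains
\[
\bigl(g_i(1),g_i(2),\dots\bigr)=(\underbrace{1,\dots,1}_{\lfloor q_i\rfloor},\,r_i,\,0,\,0,\dots).
\]
By Proposition~\ref{prop:greedy}, the outcomes are the greedy distributions of size $h$. Since every $r_i<1$, a greedy run first gives $\lfloor q_i\rfloor$ seats to each party $P_i$. This leaves $\sum_i r_i$ seats, which is at most the number of positive remainders. The run therefore gives them to distinct parties in non-increasing order of remainder, and it may break ties in any way. This is the largest remainder method.
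\end{proof}

\subsection{Phragm\'en's Variance-Minimizing Rule and the Sainte-Lagu\"e Method}

The corresponding result of \citeauthor{BLS18} for var-Phragm\'en invokes the least-squares characterization of \citet{SL10}. With Proposition~\ref{prop:greedy} at hand, we need only the identity behind that characterization, $m^2=1+3+\dots+(2m-1)$.\footnote{For the rule that minimizes the \emph{maximum} voter load, the correspondence with the D'Hondt method \citep[Theorem~3]{BLS18} cannot be read as an equality of outcome sets. For $v=(1,1,1)$ and $h=4$, the distribution $(2,2,0)$ attains the least possible maximum load of $2$, whereas the D'Hondt outcomes are the permutations of $(2,1,1)$.}

\begin{theorem}[{\citealp[Theorem~5]{BLS18}}]
The rule var-Phragm\'en induces the Sainte-Lagu\"e method.
\end{theorem}

\begin{proof}
Under distribution $x$, the $v_i$ voters of $P_i$ share a load of $x_i$. By the Cauchy--Schwarz inequality their squared loads sum to at least $x_i^2/v_i$, and an even division attains this value. The rule therefore maximizes $-\sum_i x_i^2/v_i$, which is the function $u$ for the decreasing gains $g_i(s)=-(2s-1)/v_i$. An extension $x+e_i$ is best exactly when $i$ maximizes $v_i/(2x_i+1)$. The greedy distributions of size $h$ are thus the Sainte-Lagu\"e outcomes, and Proposition~\ref{prop:greedy} completes the proof.
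\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under diminishing returns, moving a suitable seat from an optimal parliament to an optimal parliament with one seat fewer leaves both optimal. This observation, the chain~\eqref{eq:chain}, proves both inclusions in the correspondence between divisor methods and Thiele rules with positive non-increasing weights. The results for Monroe's rule (when the number of seats divides the number of voters) and for var-Phragm\'en follow from the same chain and differ only in the gain attached to a seat.

\end{document}
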